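\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\N}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\sO}{\mathsf O}
\newcommand{\sF}{\mathsf F}
\newcommand{\sA}{\mathsf A}
\newcommand{\bq}{\mathbf q}
\newcommand{\bmm}{\mathbf m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}

\title{Nearly Optimal Trade-offs Between Oblivious and Adaptive Regret\\
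for Linear Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Consider a stochastic linear contextual bandit with dimension $d$, menus of $K$
actions, and horizon $T$. For polynomially large $K\ge d$, the minimax regret is
$\widetilde\Theta(\sqrt{dT})$ if the menus are fixed in advance, and Jin (2026)
proved that it is $\widetilde\Theta(d^{3/4}\sqrt T)$ if they are chosen
adaptively. We strengthen this theorem to a tight trade-off. For $K\ge d^{3/2}$
and $T\ge d^{5/2}$, the \emph{product} of the oblivious and adaptive worst-case
regrets of any policy is $\widetilde\Omega(d^{3/2}T)$. Conversely, for each
$1\le\alpha\le d^{1/4}$, one policy has oblivious regret
$\widetilde O(\alpha\sqrt{dT})$ and adaptive regret
$\widetilde O(d\sqrt T/\alpha)$. A policy that is optimal for adaptive menus
therefore pays $d^{3/4}\sqrt T$ already on oblivious ones, and a policy that is
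optimal for oblivious menus can be made to pay $d\sqrt T$.

We also treat adversaries that revise their planned menus at most $B$ times. In
the same range of parameters, we determine the regrets achievable for all $B$ at
once. For every $K\ge2$ and $T\ge d^2$, the minimax regret with $B$ revisions is
$\widetilde\Theta\bigl(\sqrt{dT\min\{B+1,\sqrt K,\sqrt d\}}\bigr)$. Throughout,
tildes hide powers of $\log(2KT)$.
\end{abstract}

\section{Introduction}
In a linear contextual bandit, a learner repeatedly picks one of $K$ vectors in
$\RR^d$ and receives a noisy linear reward. The menu of vectors changes from
round to round. In applications such as recommendation, the learner rarely knows
whether the process that produces the menus reacts to past outcomes.

This matters for the regret. In the \emph{oblivious} setting, all menus are fixed
before play, and the minimax regret is $\widetilde\Theta(\sqrt{dT})$
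\cite{auer2002,chu2011,li2019}. In the \emph{adaptive} setting, each menu may
depend on the parameter and on the history. The classical bounds there are
$\widetilde O(d\sqrt T)$ \cite{abbasi2011} and $\widetilde O(\sqrt{dKT})$
\cite{foster2020}. Jin \cite{jin2026} showed that for $T\ge d^2$ the minimax rate
is $\widetilde\Theta(\kappa^{1/4}\sqrt{dT})$, where $\kappa:=\min\{K,d\}$. The two
minimax rates are attained by different algorithms, so we ask:
\begin{quote}
Can one policy be nearly optimal in both settings? Which regrets can be achieved
together, and how much adaptivity does the adversary need?
\end{quote}
Let $\cR_B(\pi)$ be the worst-case regret of a policy $\pi$ against adversaries
that revise their planned menus at most $B$ times. Thus $\cR_0$ is the oblivious
regret and $\cR_\infty$ is the adaptive regret. We obtain two results.
\begin{enumerate}
\item \textbf{The trade-off (Theorems~\ref{thm:product} and~\ref{thm:global}).}
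For $K\ge d^{3/2}$ and $T\ge d^{5/2}$, every policy satisfies
\[
\cR_0(\pi)\,\cR_B(\pi)=\widetilde\Omega\bigl(dT\min\{B,\sqrt d\}\bigr).
\]
For $B=\infty$ this is $d^{3/2}T$, whereas multiplying the two known lower bounds
gives $d^{5/4}T$. A one-parameter family of policies matches the bound for all $B$
simultaneously. In this range, the rate of \cite{jin2026} is the point
$\cR_0=\cR_\infty$ of the resulting curve.
\item \textbf{Limited adaptivity (Theorems~\ref{thm:budget},
\ref{thm:local} and~\ref{thm:global}).} For all $K\ge2$ and $T\ge d^2$,
\[
\inf_\pi\cR_B(\pi)=\widetilde\Theta\Bigl(\sqrt{dT\min\{B+1,\sqrt\kappa\}}\Bigr).
\]
So about $\sqrt\kappa$ revisions are necessary and sufficient to force the
adaptive rate.
\end{enumerate}
The main contribution is the lower bound in the first item. Since logarithms of
$K$ are suppressed, the comparisons in Table~\ref{tab} are meant for menus of
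polynomial size.

\begin{table}[t]
\centering\small
\caption{Regret up to powers of $\log(2KT)$, with $\kappa=\min\{K,d\}$ and
$1\le\alpha\le\kappa^{1/4}$. Theorem~\ref{thm:budget} assumes $T\ge d^2$. The last
row assumes $K\ge d^{3/2}$ and $T\ge d^{5/2}$.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Method & Oblivious & $B$ revisions & Adaptive\\
\midrule
SupLinUCB \cite{chu2011} & $\sqrt{dT}$ & -- & --\\
OFUL \cite{abbasi2011} & $d\sqrt T$ & $d\sqrt T$ & $d\sqrt T$\\
Jin \cite{jin2026} & $\kappa^{1/4}\sqrt{dT}$ & $\kappa^{1/4}\sqrt{dT}$
 & $\kappa^{1/4}\sqrt{dT}$\\
\midrule
Theorem~\ref{thm:global} & $\alpha\sqrt{dT}$
 & $(\alpha+\min\{B,\sqrt\kappa\}/\alpha)\sqrt{dT}$ & $\sqrt{\kappa dT}/\alpha$\\
Lower bound: Theorem~\ref{thm:budget} & $\sqrt{dT}$
 & $\sqrt{dT\min\{B+1,\sqrt\kappa\}}$ & $\kappa^{1/4}\sqrt{dT}$\\
Lower bound: Theorem~\ref{thm:product} & if $\le\alpha\sqrt{dT}$
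 & $\min\{B,\sqrt d\}\sqrt{dT}/\alpha$ & $d\sqrt T/\alpha$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Setting}
We use the model of \cite{jin2026}, with $d,K\ge2$ and $T\ge d$. An unknown vector
$\theta$ in the unit ball $B_2^d$ is fixed. Round $t\in[T]$ has three steps.
\begin{enumerate}
\item The environment displays a menu $(x_{t,1},\dots,x_{t,K})\in(B_2^d)^K$.
\item The learner picks $A_t\in[K]$. We abbreviate $x_t:=x_{t,A_t}$.
\item The learner receives $Y_t=x_t^\top\theta+\varepsilon_t$, where
$\varepsilon_t\sim\N(0,1)$ is fresh noise.
\end{enumerate}
Put $\mu_t^\star:=\max_ix_{t,i}^\top\theta$,
$r_t:=\mu_t^\star-x_t^\top\theta\in[0,2]$, and $R_T:=\sum_tr_t$. The
\emph{transcript} is the sequence of menus, actions and rewards.

\begin{definition}[Revisions]
A menu mechanism holds a private \emph{plan}, which lists a menu for every
remaining round, and it always displays the next menu of the plan. The first plan
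may depend on $\theta$ and on private randomness. Between two rounds, the
mechanism may \emph{revise}, that is, replace its plan. Both this decision and the
new plan may depend on $\theta$, the transcript so far, and private randomness.
Revisions are not announced. The class $\cQ_B$ consists of the mechanisms that
never revise more than $B$ times, and
\[
\cR_B(\pi):=\sup_{\theta\in B_2^d}\ \sup_{Q\in\cQ_B}\EE_{\theta,Q,\pi}R_T .
\]
\end{definition}
The class $\cQ_0$ is the oblivious setting, and $\cQ_\infty=\cQ_T$ is the adaptive
setting of \cite{jin2026}. The standard oblivious lower bound (\cite{chu2011}; see
\cite[Lemma~8]{jin2026}) gives a universal $c_0\in(0,1]$ such that
\begin{equation}\label{eq:base}
\cR_B(\pi)\ge\cR_0(\pi)\ge c_0\sqrt{dT}\qquad\text{for all $\pi$ and $B$.}
\end{equation}
We write $\ell:=\log(2KT)$, and $P_E$ is the orthogonal projection onto a subspace
$E$. The letters $c,C$ denote positive universal constants that may change from
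line to line.

\section{High Level Ideas}
A policy tuned for oblivious menus can defend itself only by spending part of its
regret on checking for an attack. The lower bound constructs an attack that no
affordable check detects. The upper bound spends the checking budget optimally.
This section ignores logarithms.

\subsection{Lower Bounds}
Each menu contains a safe action and many random risky actions. In an oblivious
instance, the risky actions are worse by about $\Delta$, so a policy with
oblivious regret $R$ pulls them at most $N\asymp R/\Delta$ times. We build an
adaptive instance with almost the same transcript law in which, most of the time,
one risky action is better by $\Delta$. The regret there is $T\Delta$.

As in \cite{jin2026}, the good action is aligned with the current estimation
error. There it suffices to hide \emph{which} action is good, one block at a time.
We must hide for the entire horizon that a good action ever existed, since
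otherwise the learner could switch to a robust algorithm. This takes three steps.

\paragraph{Planting at the cost of dimensions.}
With prior variance $\sigma^2\asymp d/N$, the estimation error in a random
$M$-dimensional subspace has norm $\sigma\sqrt M\asymp\Delta$. We keep one
direction $q$ of that subspace and never use its other directions again. On the
surviving space, the parameter then looks like an ordinary posterior sample plus
$\Delta q$.

\paragraph{Deleting the direction before it is found.}
One pull of another risky action carries information $\Delta^2/d$ about the
planted one. The planted action therefore stays hidden for
$n\asymp d/\Delta^2\asymp N/M$ pulls. In both instances, a few action directions
are projected out for good after every $n$ rounds. The oblivious instance chooses
them at random. The adaptive one includes $q$ once the learner has made $n$ risky
pulls, and rejection sampling keeps the list of deleted directions exactly
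uniform. If we plant once in each of $M$ blocks, the learner can force an early
deletion in only a fraction of them.

\paragraph{Masking the remaining drift.}
The rewards still contain a small drift that starts and stops. A learner that
keeps pulling one action could notice this. We add random features that are
refreshed on every dyadic time scale. They give the oblivious instance enough
fluctuation of its own to conceal the drift.

\medskip
The product of the two regrets is $N\Delta\cdot T\Delta\asymp MdT$. The
construction uses $2M$ revisions and about $M^2$ dimensions. It also needs more
actions than the learner can test individually, that is,
$K\gtrsim N\Delta^2\asymp Md$. Hence $M\asymp\min\{B,\sqrt d,K/d\}$.

\subsection{Upper Bounds}
A random subsequence of an oblivious sequence is oblivious. On an interval without
revisions, a fresh copy of SupLinUCB run on a random subsample thus earns nearly
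the optimal reward, and can serve as a benchmark. We split time into epochs of
length $n$. On each dyadic subinterval of length $n2^{-s}$, a benchmark is sampled
at rate about $2^{-s}$. After importance weighting, each benchmark is accurate to
$\sqrt{dn}$. We restart whenever a benchmark and the main copy disagree by more
than this. Each epoch and each revision then costs $\sqrt{dn}$. One further
benchmark, which runs Jin's algorithm, caps the regret when revisions are
frequent.

\section{Lower Bounds}
\begin{theorem}[Product lower bound]\label{thm:product}
Let $d,K\ge2$, $T\ge d^{5/2}$ and $1\le B\le\infty$. Every policy $\pi$ satisfies
\[
\cR_0(\pi)\,\cR_B(\pi)\ge\frac{c\,dT}{\log^5T}\,
\min\Bigl\{B,\ \sqrt d,\ \frac Kd\Bigr\}.
\]
\end{theorem}

\begin{theorem}[Lower bound with $B$ revisions]\label{thm:budget}
Let $d,K\ge2$, $T\ge d^2$ and $B\ge0$. Every policy $\pi$ satisfies
$\cR_B(\pi)\ge c\sqrt{dT\min\{B+1,\sqrt\kappa\}}$.
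\end{theorem}

\begin{corollary}[No policy is optimal in both settings]\label{cor:both}
Let $K\ge d^{3/2}$ and $T\ge d^{5/2}$. If $\cR_0(\pi)=\widetilde O(\sqrt{dT})$,
then $\cR_\infty(\pi)=\widetilde\Omega(d\sqrt T)$. If
$\cR_\infty(\pi)=\widetilde O(d^{3/4}\sqrt T)$, then
$\cR_0(\pi)=\widetilde\Omega(d^{3/4}\sqrt T)$.
\end{corollary}

Appendix~\ref{app:lower} proves the theorems from lemmas established in
Appendix~\ref{app:lowerlemmas}, and the corollary is the case $B=\infty$ of
Theorem~\ref{thm:product}. Because $\cR_0\le\cR_\infty$, that theorem contains the
$d^{3/4}\sqrt T$ lower bound of \cite{jin2026} in the range of the corollary, up
to logarithms. Theorem~\ref{thm:budget} is a short direct-sum argument built on
Jin's block lemma. For $K\le d$ it reaches $K^{1/4}\sqrt{dT}$ with $\sqrt K$
revisions, while the construction in \cite{jin2026} uses order $d/\sqrt K$.

\section{Algorithms}
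Our two algorithms compare the rewards of existing policies on randomly
interleaved rounds. Both take a parameter $\alpha\in[1,\kappa^{1/4}]$, and neither
is given $B$. Below, $C_1$ is a sufficiently large universal constant.

\subsection{The Algorithm for Few Revisions}
Audit-Local (Algorithm~\ref{alg:local}) uses the version of SupLinUCB described in
Appendix~\ref{app:sup}. Let $n=4^S$ be the least power of four that is at least
$T/\alpha^2$. For $s=0,\dots,S$, divide an epoch of $n$ rounds into $2^s$ equal
\emph{level-$s$ intervals}. Set
\[
p_s:=2^{-s-1}\quad(1\le s\le S),\qquad p_0:=1-\sum_{s=1}^Sp_s,\qquad
H:=C_1\ell^2\sqrt{dn}.
\]

\begin{algorithm}[H]
\caption{Audit-Local}\label{alg:local}
\begin{algorithmic}[1]
\State Begin an epoch
\For{$t=1,\dots,T$}
\State For each level $s$ whose interval begins now, start a fresh SupLinUCB and
set $G_s\gets0$
\State Observe the menu and draw $s_t\sim(p_0,\dots,p_S)$
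\State Let the level-$s_t$ copy act and observe $Y_t$; the other copies skip this
round
\State $G_s\gets G_s+(\1_{\{s_t=s\}}/p_s-\1_{\{s_t=0\}}/p_0)Y_t$ for
$s=1,\dots,S$
\State If $\max_{s\ge1}|G_s|>3H$ or the epoch has lasted $n$ rounds, begin a new
epoch
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for few revisions]\label{thm:local}
Audit-Local runs in polynomial time and satisfies
$\cR_B\le C\ell^3\sqrt{dT}\,(\alpha+B/\alpha)$ for every $B\ge0$.
\end{theorem}
See Appendix~\ref{app:upper} for the proof.
\textbf{Comparison with previous work:} If $B+1\le\sqrt\kappa$, the choice
$\alpha=\sqrt{B+1}$ gives $\widetilde O(\sqrt{(B+1)dT})$. This matches
Theorem~\ref{thm:budget}, and it improves on the bound of \cite{jin2026} by a
factor $\kappa^{1/4}/\sqrt{B+1}$ up to logarithms.

\subsection{The Algorithm for Arbitrarily Many Revisions}
For every horizon $m\le T$ there is a policy $\mathrm{Rep}_m$ whose expected
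regret against every adaptive mechanism is at most
\begin{equation}\label{eq:jin}
C\ell^{5/4}\kappa^{1/4}\sqrt{dm}.
\end{equation}
For $m\ge d$ this follows from \cite[Theorems~3 and~4]{jin2026}. For $m<d$ any
policy works, since $2m\le2\sqrt{dm}$. Set
\[
p:=\frac{\alpha^2}{2\sqrt\kappa}\le\frac12,\qquad
m:=\min\{T,\lceil2pT+3\log T\rceil\},\qquad
H':=\frac{C_1\ell^2\sqrt{\kappa dT}}{\alpha}.
\]

\begin{algorithm}[H]
\caption{Audit-Global}\label{alg:global}
\begin{algorithmic}[1]
\State Start Audit-Local and $\mathrm{Rep}_m$ (which acts arbitrarily after $m$
calls), and set $G\gets0$
\While{rounds remain and $G\le2H'$}
\State With probability $p$, give the round to $\mathrm{Rep}_m$ and set
$G\gets G+Y_t/p$
\State Otherwise give it to Audit-Local and set $G\gets G-Y_t/(1-p)$
\EndWhile
\State Run a fresh copy of $\mathrm{Rep}_T$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound for all $B$]\label{thm:global}
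Let $\pi_\alpha$ be Audit-Global. For all $0\le B\le\infty$,
\[
\cR_B(\pi_\alpha)\le C\ell^3\sqrt{dT}
\Bigl(\alpha+\frac{\min\{B,\sqrt\kappa\}}{\alpha}\Bigr).
\]
\end{theorem}

\begin{corollary}[The family $\pi_\alpha$ dominates every policy]\label{cor:front}
Let $K\ge d^{3/2}$ and $T\ge d^{5/2}$. For every policy $\pi$ there is an
$\alpha\in[1,d^{1/4}]$ such that $\cR_B(\pi_\alpha)\le C\ell^8\,\cR_B(\pi)$ for all
$0\le B\le\infty$.
\end{corollary}
Both statements are proved in Appendix~\ref{app:upper}.
\textbf{Comparison with previous work:} At $\alpha=\kappa^{1/4}$ we recover the
rate of \cite{jin2026}. At $\alpha=1$ the policy keeps the oblivious rate of
SupLinUCB and has adaptive regret $\widetilde O(\sqrt{\kappa dT})$, the better of
the rates of SquareCB and OFUL. Taking $\alpha^2=\min\{B+1,\sqrt\kappa\}$ matches
Theorem~\ref{thm:budget}.

\section{Conclusion and Open Problems}
For polynomially large $K\ge d^{3/2}$ and $T\ge d^{5/2}$, the optimal pairs of
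oblivious and adaptive regret form the curve
$\cR_0\cR_\infty=\widetilde\Theta(d^{3/2}T)$. Any polynomial gain over $d\sqrt T$
on adaptive menus costs the same factor on oblivious menus. For all polynomial
menu sizes, we also found the minimax regret for each number of revisions.

We have not determined the curve for $K<d^{3/2}$. Theorem~\ref{thm:product} still
excludes simultaneous optimality when $K\ge d^{5/4+\delta}$ for a fixed
$\delta>0$, but it adds nothing for $K\le d$. The sharp dependence of the curve on
$\log K$, and its shape at shorter horizons, are also open.

\begin{thebibliography}{99}\small
\bibitem{abbasi2011} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved
algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{auer2002} P.~Auer. Using confidence bounds for exploitation-exploration
trade-offs. \emph{JMLR}, 3, 2002.
\bibitem{auer2019} P.~Auer, P.~Gajane, and R.~Ortner. Adaptively tracking the best
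bandit arm with an unknown number of distribution changes. \emph{COLT}, 2019.
\bibitem{bubeck2012} S.~Bubeck and A.~Slivkins. The best of both worlds:
stochastic and adversarial bandits. \emph{COLT}, 2012.
\bibitem{chu2011} W.~Chu, L.~Li, L.~Reyzin, and R.~Schapire. Contextual bandits
with linear payoff functions. \emph{AISTATS}, 2011.
\bibitem{foster2020} D.~Foster and A.~Rakhlin. Beyond UCB: optimal and efficient
contextual bandits with regression oracles. \emph{ICML}, 2020.
\bibitem{hrs2021} N.~Haghtalab, T.~Roughgarden, and A.~Shetty. Smoothed analysis
with adaptive adversaries. \emph{FOCS}, 2021.
\bibitem{jin2026} T.~Jin. Nearly minimax-optimal regret for linear contextual
bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
\bibitem{lattimore2015} T.~Lattimore. The Pareto regret frontier for bandits.
\emph{NeurIPS}, 2015.
\bibitem{li2019} Y.~Li, Y.~Wang, and Y.~Zhou. Nearly minimax-optimal regret for
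linearly parameterized bandits. \emph{COLT}, 2019.
\bibitem{mz2021} T.~Marinov and J.~Zimmert. The Pareto frontier of model selection
for general contextual bandits. \emph{NeurIPS}, 2021.
\bibitem{qw2026} J.~Qian and C.-Y.~Wei. Achieving optimal static and dynamic
regret simultaneously in bandits with deterministic losses. arXiv:2602.07418,
2026.
\bibitem{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}.
Cambridge University Press, 2018.
\bibitem{wei2021} C.-Y.~Wei and H.~Luo. Non-stationary reinforcement learning
without prior knowledge: an optimal black-box approach. \emph{COLT}, 2021.
\end{thebibliography}

\appendix
\section{Related Work}
\paragraph{Linear bandits with changing menus.}
The oblivious rate comes from the layered sample splitting of Auer
\cite{auer2002}, refined in \cite{chu2011,li2019}. The closest work is Jin's
\cite{jin2026}. We take from it the idea of planting an action along the posterior
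error while keeping the posterior Gaussian between blocks. We use its block lemma
in Theorem~\ref{thm:budget}, and its algorithms, which are not polynomial-time, in
Theorem~\ref{thm:global}.

\paragraph{Trade-offs between regret guarantees.}
Lattimore \cite{lattimore2015} characterized the trade-off between regrets to
different arms. Marinov and Zimmert \cite{mz2021} proved a product-type trade-off
for switching bandits. The safe action, and an adversary that reacts once
exploration passes a threshold, come from their construction. Qian and Wei
\cite{qw2026} use an adversary that withdraws a good arm when it is pulled. The
adversaries in \cite{mz2021,qw2026} change the reward function. Ours must keep one
parameter forever, so later rewards could expose earlier attacks.

\paragraph{Testing and coupling.}
Random tests on several time scales, followed by restarts, are standard for
nonstationary bandits \cite{auer2019,wei2021}. A permanent switch to a robust
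algorithm appears in \cite{bubeck2012}. Our deletion step uses the coupling of
Haghtalab, Roughgarden and Shetty \cite{hrs2021}, which hides a sample of bounded
density in a short uniform list. The dyadic decompositions in
Appendix~\ref{app:invisible} follow the classical Rademacher--Menshov argument.

\section{Proof of the Lower Bounds}\label{app:lower}
For Theorem~\ref{thm:product} we compare three experiments: an oblivious one
$\sO$, a fictitious one $\sF$ whose rewards contain a drift, and an adaptive one
$\sA$. Only $\sO$ and $\sA$ are linear bandits.

\subsection{The Construction}
\paragraph{Parameters.}
Fix $\pi$ and put
\[
R:=\cR_0(\pi),\qquad L:=1+\lceil\log_2T\rceil,\qquad
\psi:=\min\{B,\sqrt d,K/d\}.
\]
We first fix a large universal integer $C_0$ and then a small universal
$\epsilon>0$. Until the last line of the proof, $c$ and $C$ do not depend on
$\epsilon$. If $\psi<\epsilon^{-2}L^4$, the theorem follows from \eqref{eq:base}.
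Assume therefore that $\psi\ge\epsilon^{-2}L^4$, and define
\begin{gather*}
D:=\lfloor(d-1)/2\rfloor,\qquad k:=\min\{K-1,\lfloor d^{3/2}\rfloor\},\qquad
M:=4\lfloor\epsilon\psi/L^3\rfloor,\qquad J:=C_0L,\qquad\tau:=1/J,\\
n:=\Bigl\lceil\frac{(800JR/M)^2}{D}\Bigr\rceil,\qquad N:=\frac{Mn}4,\qquad
W:=\Bigl\lfloor\frac T{Mn}\Bigr\rfloor,\qquad
\Delta:=\frac{\sqrt{D/n}}{2J},\qquad\sigma:=\frac{40\Delta}{\sqrt M}.
\end{gather*}
Then $M\ge2\epsilon\psi/L^3\ge2L/\epsilon$, $\psi D\le k\le T$, and
$\psi^2\le3D$. By \eqref{eq:base}, the number inside the ceiling is at least
$c_0^2L^2T/M^2\ge1$. Consequently
\begin{gather}
100R\le N\Delta\le150R,\qquad N\Delta^2=\frac{MD}{16J^2},\label{eq:p1}\\
M^2+MWJ\le D/10,\qquad N\sigma^2\le D/L^2,\qquad D\sigma^2\le C\epsilon.
\label{eq:p2}
\end{gather}
For the first part of \eqref{eq:p2}, use $MW\le T/n\le M^2/(c_0L)^2$ and
$M^2\le16\epsilon^2d$. The second follows from $N\sigma^2=100D/J^2$. For the
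third, $D\sigma^2\le D^2/N\le CD^2M/T$, and $T\ge d^{5/2}$.

Our goal is
\begin{equation}\label{eq:goal}
\cR_B(\pi)\ge T\Delta/600 .
\end{equation}
If $W=0$, then $T\Delta<4N\Delta\le600R$ and \eqref{eq:goal} holds. So let
$W\ge1$. Divide the first $MWn\ge T/2$ rounds into $M$ \emph{blocks}, each made of
$W$ \emph{windows} of $n$ rounds.

\paragraph{The geometry.}
We maintain a \emph{live space} $E$, initially $\RR^D$. Block $b$ proceeds as
follows.
\begin{enumerate}
\item Replace $E$ by a uniformly random subspace $E'\subset E$ of codimension
$M-1$. Draw $u_{b,1},\dots,u_{b,k}$ independently and uniformly from the unit
sphere of $E'$.
\item After each window, draw a \emph{list} of $J$ independent uniform indices in
$[k]$. Intersect $E$ with $u_{b,i}^\perp$ for each listed $i$.
\end{enumerate}
By \eqref{eq:p2}, always $\dim E\ge0.9D$. Let $P_t$ be the projection onto the
live space of round $t$.

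For each $h=0,\dots,L-1$, cut every block into consecutive intervals of length
$2^h$, the last possibly shorter. We call these intervals \emph{nodes}, and nodes
with different $h$ count as distinct. The nodes of a block form a binary tree, and
each round of the block lies in exactly $L$ nodes. For each node $I$ and
$i\in[k]$, draw an independent uniform unit vector $\gamma_{I,i}\in\RR^D$, called
a \emph{mask}. The subspaces, the vectors $u_{b,i}$, the lists and the masks make
up the \emph{geometry}.

In round $t$ of block $b$, the first $k$ actions are the \emph{risky} actions
\[
x_{t,i}:=\Bigl(0,\ P_tu_{b,i},\ \frac1L\sum_{I\ni t}\gamma_{I,i}\Bigr)
\in\RR\times\RR^D\times\RR^D\subseteq\RR^d .
\]
All other actions, including all actions after the last block, equal the
\emph{safe} action $(1,0,0)$. Actions have norm at most $\sqrt2$. If
$\|\theta\|\le1/2$, halving the actions and doubling the parameter gives a valid
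instance with the same rewards. We leave this rescaling implicit.

\paragraph{The oblivious experiment $\sO$.}
Draw $\vartheta,\phi\sim\N(0,\sigma^2I_D)$ independently of each other and of the
geometry, and let $\theta:=(\Delta/4,\vartheta,\phi)$. Given the geometry, each
risky mean is a centered Gaussian of variance at most
$2\sigma^2=3200\Delta^2/M$. Markov's inequality with \eqref{eq:p2}, and a union
bound with $M\ge2L/\epsilon$, give
\begin{equation}\label{eq:quiet}
\PP(\|\theta\|>1/2)\le C\epsilon,\qquad
\PP\Bigl(\max_{t\le MWn,\ i\le k}|x_{t,i}^\top\theta|>\Delta/8\Bigr)\le T^{-2}.
\end{equation}

\paragraph{The fictitious experiment $\sF$.}
The \emph{active period} of a block begins with the block. It ends with the first
window by whose end the learner has made at least $n$ risky pulls in this block,
or with the block if there is no such window. It contains at most $2n$ risky
pulls. For $j\in[k]$ and $t$ in block $b$, let
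\[
\bar v_t(j):=\begin{cases}\Delta\ip{P_tu_{b,A_t}}{u_{b,j}}
&\text{if $t$ is active and $A_t\le k$,}\\ 0&\text{otherwise,}\end{cases}
\qquad
v_t(j):=\bar v_t(j)\,\1\Bigl\{\sum_{t'\le t}\bar v_{t'}(j)^2\le\tau\Bigr\},
\]
where the sum runs within the block. These numbers are determined by the geometry
and the actions up to round $t$, and $\sum_tv_t(j)^2\le\tau$ in each block. Call
$j$ \emph{exposed} in the block if $\sum_t\bar v_t(j)^2>\tau$.

In $\sF$, the geometry and $\theta$ are drawn as in $\sO$. We also draw
independent uniform \emph{labels} $j_1,\dots,j_M\in[k]$. The rewards in block $b$
are
\[
Y_t=x_t^\top\theta+v_t(j_b)+\varepsilon_t .
\]
By Bayes' rule, given the geometry, $\theta$ and the transcript, the labels are
independent with laws
\begin{equation}\label{eq:post}
\varrho_b(j)\ \propto\ \exp\sum_{t\text{ in block }b}
\Bigl[v_t(j)(Y_t-x_t^\top\theta)-\tfrac12v_t(j)^2\Bigr].
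\end{equation}

\subsection{Key Technical Lemmas}
In these lemmas the learner is the truncated policy $\bar\pi$, which follows $\pi$
up to its $N$th risky pull and plays safe afterwards. Let
$s:=\lfloor D/J\rfloor$.

\begin{lemma}[Regular geometry]\label{lem:geo}
With probability at least $1-T^{-2}$ the geometry is \emph{regular}, meaning that
the following hold for every block $b$ and every round $t$ in it.
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item $\ip{P_tu_{b,i}}{u_{b,j}}^2\le J/D$ for $i\ne j$. Also
$\|P_tu_{b,j}\|^2\ge3/4$ unless $j$ was listed in block $b$ before round $t$.
\item $\sum_iu_{b,i}u_{b,i}^\top\preceq(13k/D)I_D$.
\item Every family of at most $s$ of the vectors $u_{b,1},\dots,u_{b,k}$, and
every family of at most $s$ masks, has a Gram matrix with spectrum in $[1/2,2]$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Flat posterior]\label{lem:flat}
In $\sF$, fix a block $b$ and condition on any geometry. With probability at least
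$1-T^{-2}$ we have $\max_j\varrho_b(j)\le3/k$, in which case we call $\varrho_b$
\emph{flat}. If the geometry is regular, at most $D$ indices are exposed in the
block.
\end{lemma}

\begin{lemma}[The drift is invisible]\label{lem:invisible}
The transcript laws in $\sF$ and $\sO$ are within total variation distance
$C\sqrt\epsilon$.
\end{lemma}

The next two lemmas produce the drift inside a linear model with a fixed
parameter.

\begin{lemma}[Planting]\label{lem:plant}
Let $E$ be a Euclidean space of dimension $m\ge M$. Let $\xi\sim\N(h,\Sigma)$ on
$E$, with $\Sigma\succ0$ and $\tr\Sigma^{-1}\le2m/\sigma^2$. Then $\xi$ can be
coupled with a triple $(E',q,\xi^\circ)$ so that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $E'$ is a uniform subspace of codimension $M-1$. Given $E'$, the vectors $q$
and $\xi^\circ$ are independent, $q$ is uniform on the unit sphere of $E'$, and
$\xi^\circ\sim\N(P_{E'}h,P_{E'}\Sigma P_{E'})$.
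\item $P_{E'}\xi=\xi^\circ+\Delta q$ with probability at least $1-Cme^{-cM}$.
\end{enumerate}
\end{lemma}

Call a block \emph{successful} if in each of its active rounds some risky action
has mean at least $5\Delta/8$.

\begin{lemma}[Realizing the drift]\label{lem:real}
There is a mechanism in $\cQ_{2M}$ with the following property. Let $\sA$ be the
linear bandit with this mechanism and with $\theta$ drawn as in $\sO$. For every
event $\mathcal E$ determined by the transcript,
\[
\PP_{\sA}(\mathcal E\text{ and all blocks are successful})
\ge\PP_{\sF}(\mathcal E)-C\epsilon .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:product}}
Let $\mathcal E$ be the event that fewer than $N$ risky pulls are made. On this
event $\pi$ and $\bar\pi$ behave identically, in every experiment.

In $\sO$, condition on $\theta$ and the geometry, outside the two events in
\eqref{eq:quiet}. The menus are then a fixed sequence, so $\pi$ has expected
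regret at most $R$. Each risky pull costs at least $\Delta/8$. Markov's inequality
and \eqref{eq:p1} yield
\[
\PP_\sO(\mathcal E^c)\le\frac{8R}{N\Delta}+C\epsilon+T^{-2}\le\frac1{10}.
\]
By Lemmas~\ref{lem:invisible} and~\ref{lem:real}, with probability at least
$9/10-C\sqrt\epsilon\ge1/2$ in $\sA$, the event $\mathcal E$ occurs, all blocks
are successful, and $\|\theta\|\le1/2$.

In that case fewer than $N/n=M/4$ blocks contain $n$ or more risky pulls, and the
other blocks are active throughout. So the safe action is played in at least
$\frac34MWn-N\ge T/4$ active rounds. Each of them costs at least $3\Delta/8$.
Since $2M\le B$,
\[
\cR_B(\pi)\ge\EE_\sA\bigl[R_T\1_{\{\|\theta\|\le1/2\}}\bigr]\ge3T\Delta/64,
\]
which proves \eqref{eq:goal}. Finally, \eqref{eq:p1} gives
$R\Delta\ge N\Delta^2/150\ge c\epsilon\psi d/L^5$. Multiplying \eqref{eq:goal} by
$R$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:budget}}
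The notation of this subsection is separate from the construction above. We use
the following result.

\begin{lemma}[{Jin \cite[Lemma~5 with $m=1$, Lemma~6, Remark~9]{jin2026}}]
\label{lem:jin}
Let $2^{40}\le k\le K$ and $d'\ge16k$. Suppose that, given a history augmented by
private variables of the mechanism, a parameter in $\RR^{d'}$ has law
$\N(h,\Sigma)$ with $0\prec\Sigma\preceq\sigma^2I$ and
$\tr\Sigma^{-1}<2d'/\sigma^2$. If $n\sigma^2\le\sqrt k/64$, the mechanism can draw
one menu such that every learner has conditional expected regret at least
$n\sigma k^{1/4}/256$ in $n$ rounds with that menu. Given the augmented history
afterwards, the parameter is Gaussian with covariance $\Sigma_+\preceq\Sigma$, and
$\tr\Sigma_+^{-1}\le\tr\Sigma^{-1}+8\sqrt k/\sigma^2+n$.

Moreover, if $T\ge d^2$, $\sigma^2=d/(4096T)$ and $\theta\sim\N(0,\sigma^2I_d)$,
then $\EE[R_T\1_{\{\|\theta\|>1\}}]\le T\sigma/1024$.
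\end{lemma}

Let $b:=\min\{B+1,\lfloor\sqrt\kappa/4\rfloor\}$. If $b<2^{20}$, the theorem
follows from \eqref{eq:base}. Otherwise put
\[
k:=b^2,\quad d':=16k,\quad g:=\lfloor d/d'\rfloor\ge\frac d{32k},\quad
n:=\Bigl\lfloor\frac T{gb}\Bigr\rfloor,\quad\sigma^2:=\frac d{4096T}.
\]
Then $n\sigma^2\le\sqrt k/128$ and $gbn\ge T/2$. Draw
$\theta\sim\N(0,\sigma^2I_d)$, and fix $g$ disjoint groups of $d'$ coordinates.

There are $b$ phases. At the start of a phase, the mechanism draws the menu of
Lemma~\ref{lem:jin} for each group, using only that group's parameter and history.
It plans to show these $g$ menus in turn, for $n$ rounds each. Rounds after the
last phase have zero menus. This takes $b-1\le B$ revisions.

The other groups have independent parameters and randomness. Seen from one group,
the learner together with the other groups is therefore a randomized learner, and
the lemma applies. Its trace hypothesis persists, because the trace never exceeds
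$(16k+8k+k/128)/\sigma^2<2d'/\sigma^2$. Hence
\[
\cR_B(\pi)\ge\frac{gbn\sigma\sqrt b}{256}-\frac{T\sigma}{1024}
\ge\frac{T\sigma\sqrt b}{1024}=2^{-16}\sqrt{bdT}.
\]
Since $b\ge\min\{B+1,\sqrt\kappa\}/8$, the theorem follows.\qed

\section{Proofs of the Lower Bound Lemmas}\label{app:lowerlemmas}
We rely on three standard concentration bounds \cite{vershynin2018}. Let $u$ be
uniform on the unit sphere of $\RR^m$, let $\|a\|\le1$, and let $F$ be a subspace
of dimension $j$. Then
\begin{equation}\label{eq:sphere}
\PP(|\ip ua|>x)\le2e^{-cmx^2},\qquad
\PP\Bigl(\|P_Fu\|^2\notin\Bigl[\frac j{2m},\frac{2j}m\Bigr]\Bigr)\le2e^{-cj}.
\end{equation}
The second bound also holds for fixed $u$ and uniformly random $F$. Third, for
$j\le m$, the singular values of an $m\times j$ standard Gaussian matrix lie
within $\sqrt j+x$ of $\sqrt m$, except with probability $2e^{-cx^2}$.

\subsection{Proof of Lemma~\ref{lem:geo}}
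Condition on the space $E'$ of block $b$, of dimension $m\in[0.9D,D]$, and on the
lists. If $j$ was listed before $t$, then $P_tu_{b,j}=0$ and the inner products in
(G1) vanish. Otherwise $u_{b,j}$ is independent of $(P_t,u_{b,i})$, and the part
of $E'$ removed so far has dimension at most $m/9$. Enlarge that part to dimension
$\lfloor m/8\rfloor$ and apply \eqref{eq:sphere}. For each of the at most $T^3$
triples $(t,i,j)$, (G1) fails with probability at most $2e^{-cJ}+2e^{-cD}$.

Next write each unit vector as a normalized Gaussian vector, with $m=D$ for the
masks. Except with probability $2e^{-cD}$, a given family of at most $s$ such
Gaussian vectors has all singular values, and hence all lengths, in
$[0.9\sqrt m,1.1\sqrt m]$. This gives (G3) for the family. There are at most $T^3$
masks, so the number of families is at most $T^{5s}\le e^{5D/C_0}$. The constant
$c$ here does not depend on $C_0$, so the union bound is at most $2e^{-cD/2}$ for
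large $C_0$.

Finally, the $k\ge m$ Gaussian vectors of a block form a matrix of norm at most
$3\sqrt k$, except with probability $2e^{-cD}$. With the bound on their lengths,
this gives (G2). Since $D\ge\epsilon^{-4}L^8/3$, the failure probabilities sum to
at most $T^{-2}$.\qed

\subsection{Proof of Lemma~\ref{lem:flat}}
In $\sF$, the exponent in \eqref{eq:post} equals
\[
\sum_tv_t(j)\varepsilon_t+\sum_tv_t(j)v_t(j_b)-\frac12\sum_tv_t(j)^2 .
\]
The last two terms contribute at most $3\tau/2\le1/4$ in absolute value. In the
first, the coefficients are fixed before the noise is drawn and their squares sum
to at most $\tau$. It therefore exceeds $1/4$ in absolute value with probability
at most $2e^{-J/32}$. With probability at least $1-T^{-2}$, all $k$ exponents lie
in $[-1/2,1/2]$, and then $\varrho_b\le e/k$.

Let $n_j$ count the active pulls of action $j$. By (G1),
\[
\sum_t\bar v_t(j)^2\le2n\Delta^2J/D+n_j\Delta^2=\tau/2+n_j\Delta^2 .
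\]
An exposed index thus has $n_j>\tau/(2\Delta^2)$. As $\sum_jn_j\le2n$, there are
at most $4n\Delta^2/\tau=D/J$ of them.\qed

\subsection{Proof of Lemma~\ref{lem:invisible}}\label{app:invisible}
Condition on a regular geometry. By Lemma~\ref{lem:geo} and Pinsker's inequality,
it suffices to show $\KL(\sF\|\sO)\le C\epsilon$ for the transcript laws.

\paragraph{Dyadic coefficients of the drift.}
Fix a block, a cutoff time $\zeta$ no later than its end, and $u\in\RR^D$. The
projections $\Pi_t:=P_t\1_{\{t\le\zeta\}}$ decrease with $t$. Hence the vectors
$e_t:=(\Pi_t-\Pi_{t+1})u$ are orthogonal, and $\Pi_tu=\sum_{t'\ge t}e_{t'}$. If a
node $I$ is a left child, let $q_I$ be the sum of $e_{t'}$ over its right sibling,
an empty sum if there is none. For all other nodes let $q_I:=0$. Then add $e_t$ to
the coefficient of each leaf $\{t\}$.

Each $t'>t$ lies in the right sibling of exactly one node containing $t$, and each
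$e_{t'}$ is used at most $L$ times. So the linear map
$\mathcal D_\zeta u:=(q_I)_I$ satisfies
\[
\sum_{I\ni t}q_I=\Pi_tu,\qquad\|\mathcal D_\zeta u\|^2\le L\|u\|^2 .
\]
In block $b$, let $\zeta_j$ be the last active time $t$ with
$\sum_{t'\le t}\bar v_{t'}(j)^2\le\tau$, or the time just before the block if
there is none. All unexposed indices have the same $\zeta_j$. Let $\bq$ be the
concatenation over $b$ of the arrays $\mathcal D_{\zeta_{j_b}}u_{b,j_b}$. For an
arbitrary array $\mathbf w=(w_I)_I$ of vectors in $\RR^D$, define
\[
v_t[\mathbf w]:=\Delta\sum_{I\ni t}\ip{u_{b,A_t}}{w_I}
\]
on risky rounds of block $b$, and $v_t[\mathbf w]:=0$ on safe rounds. The drift in
$\sF$ is exactly $v_t[\bq]$.

\paragraph{The posterior mean of $\bq$ is small.}
Given $\theta$ and the transcript, the block-$b$ part of $\bq$ has mean
$\sum_j\varrho_b(j)\mathcal D_{\zeta_j}u_{b,j}$. Suppose $\varrho_b$ is flat. By
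(G2), the unexposed indices contribute a vector of squared norm at most
$L(13k/D)\sum_j\varrho_b(j)^2\le39L/D$. The exposed ones contribute a vector of
norm at most $3\sqrt L\,D/k$. The squared norm of the mean is thus at most
$CL/\psi^2$. If $\varrho_b$ is not flat, it is at most $L$. Lemma~\ref{lem:flat}
gives
\begin{equation}\label{eq:mean}
\EE_\sF\bigl\|\EE_\sF[\bq\mid\theta,\text{transcript}]\bigr\|^2\le CML/\psi^2 .
\end{equation}

\paragraph{Innovations.}
Let $z_t\in\RR^{2D}$ be $x_t$ without its first coordinate, so $z_t=0$ on safe
rounds. In this proof we subtract the known mean $\Delta/4$ from safe rewards. Put
$V_t:=\sigma^{-2}I+\sum_{t'<t}z_{t'}z_{t'}^\top$. For a real sequence $y$, let
\[
\eta_t(y):=\frac{y_t-z_t^\top V_t^{-1}\sum_{t'<t}z_{t'}y_{t'}}
{(1+z_t^\top V_t^{-1}z_t)^{1/2}} .
\]
We use the algebraic identity
\begin{equation}\label{eq:ridge}
\sum_t\eta_t(y)^2=\min_{f\in\RR^{2D}}
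\Bigl\{\frac{\|f\|^2}{\sigma^2}+\sum_t(y_t-z_t^\top f)^2\Bigr\}.
\end{equation}
Both sides equal $y^\top(I+\sigma^2ZZ^\top)^{-1}y$, where $Z$ has rows $z_t^\top$.
For the left side, factor the $\N(0,I+\sigma^2ZZ^\top)$ density into successive
conditionals.

Let $\mathcal F_t$ be generated by the transcript before round $t$ and by $A_t$.
In $\sO$, Gaussian conditioning shows that $\eta_t(Y)\sim\N(0,1)$ given
$\mathcal F_t$. In $\sF$, given $\mathcal F_t$ and the labels,
$\eta_t(Y)\sim\N(\beta_t,1)$ with $\beta_t:=\eta_t(v[\bq])$. By linearity there is
an $\mathcal F_t$-measurable array $\mathbf a_t$ such that
$\eta_t(v[\mathbf w])=\ip{\mathbf a_t}{\mathbf w}$ for every $\mathbf w$.

\paragraph{The masks limit the information in each direction.}
We claim that on every path, for every $\mathbf w$,
\begin{equation}\label{eq:op}
\sum_t\ip{\mathbf a_t}{\mathbf w}^2\le\lambda\|\mathbf w\|^2,\qquad
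\lambda:=CL^2M .
\end{equation}
For a pair $a=(I,i)$ with $I$ in block $b$, let $n_a$ count the pulls of $i$
during $I$, and let $y_a:=\Delta\ip{u_{b,i}}{w_I}$. Then $\sum_an_a\le LN$. Call
$a$ \emph{heavy} if $n_a>\nu:=LN/s$, and \emph{light} otherwise. At most $s$ pairs
are heavy. By (G3), every set $U$ of at most $s$ pairs satisfies
\begin{equation}\label{eq:rip}
\sum_{a\in U}y_a^2\le2\Delta^2\|\mathbf w\|^2,\qquad
\sum_{a\in U}\ip{\gamma_a}g^2\le2\|g\|^2\quad\text{for all }g\in\RR^D.
\end{equation}
By the lower bound in (G3), there is a $g$ with $\ip{\gamma_a}g=y_a$ for all heavy
$a$ and $\|g\|^2\le4\Delta^2\|\mathbf w\|^2$.

Take $f=(0,Lg)$ in \eqref{eq:ridge}. On a risky round, the residual
$v_t[\mathbf w]-z_t^\top f$ is the sum of $y_a-\ip{\gamma_a}g$ over the light
pairs $a=(I,A_t)$ with $I\ni t$. The light weights $n_a/\nu$ lie in $[0,1]$ and
sum to at most $s$. They are therefore a convex combination of indicators of sets
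of size at most $s$. Cauchy--Schwarz and \eqref{eq:rip} bound the sum of squared
residuals by
\[
2L\sum_{a\text{ light}}n_a\bigl(y_a^2+\ip{\gamma_a}g^2\bigr)
\le20L\nu\Delta^2\|\mathbf w\|^2 .
\]
Also $\|f\|^2/\sigma^2\le4L^2\Delta^2\|\mathbf w\|^2/\sigma^2$. Since
$\nu\le2C_0/\sigma^2$ by \eqref{eq:p2}, and $\Delta^2/\sigma^2=M/1600$, this
proves \eqref{eq:op}.

\paragraph{Summing the divergences.}
We have $|v_t[\bq]|\le\Delta$ and $\sum_tv_t[\bq]^2\le M\tau\le M$. Taking $f=0$
in \eqref{eq:ridge} gives $\sum_t\beta_t^2\le M$. Moreover
$\|z_t\|_{V_t^{-1}}\le\sqrt2\sigma$ and
$\|\sum_{t'<t}z_{t'}y_{t'}\|_{V_t^{-1}}\le\|y\|$, so
\[
|\beta_t|\le\Delta+\sigma\sqrt{2M}\le58\Delta\le1 .
\]
Write $\EE_t:=\EE_\sF[\,\cdot\mid\mathcal F_t]$, and let $\beta_t'$ be a
conditionally independent copy of $\beta_t$. The $\chi^2$ divergence of the
mixture $\EE_t\N(\beta_t,1)$ from $\N(0,1)$ is
\[
\EE_te^{\beta_t\beta_t'}-1\le(\EE_t\beta_t)^2+(\EE_t\beta_t^2)^2 .
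\]
Let $\bmm_t:=\EE_t\bq$ for $t\ge1$ and $\bmm_0:=0$. The action probabilities are
the same in both experiments. The chain rule and $\KL\le\chi^2$ give
\begin{equation}\label{eq:kl}
\KL(\sF\|\sO)\le\EE_\sF\sum_t\ip{\mathbf a_t}{\bmm_t}^2+CM\Delta^2 .
\end{equation}
The last term is at most $CM^2\sigma^2\le C\epsilon$, by \eqref{eq:p2}.

Each interval $(0,t]$ is a disjoint union of at most $L$ dyadic intervals
$(i,i']\subseteq(0,T]$. By Cauchy--Schwarz and \eqref{eq:op}, on every path,
\[
\sum_t\ip{\mathbf a_t}{\bmm_t}^2
\le L\sum_{(i,i']}\sum_t\ip{\mathbf a_t}{\bmm_{i'}-\bmm_i}^2
\le L\lambda\sum_{(i,i']}\|\bmm_{i'}-\bmm_i\|^2 .
\]
The increments of $(\bmm_t)$ are orthogonal in mean square. So the intervals of
any one length contribute at most $\EE_\sF\|\bmm_T\|^2$ to the expectation of the
last sum. By Jensen's inequality and \eqref{eq:mean}, the first term of
\eqref{eq:kl} is at most
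\[
L^2\lambda\cdot CML/\psi^2\le CL^5M^2/\psi^2\le C\epsilon^2 .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:plant}}
Draw a uniform $M$-dimensional subspace $S\subseteq E$ independently of $\xi$. We
will choose a unit vector $q\in S$ and set $E':=S^\perp\oplus\RR q$, with the
complement taken in $E$. For (a), it suffices that $q$ be uniform given $S$, and
that $\xi^\circ\sim\N(P_{E'}h,P_{E'}\Sigma P_{E'})$ given $(S,q)$. Indeed, the law
of $(E',q)$ is then rotation invariant.

Apply \eqref{eq:sphere} to the $m$ eigenvectors of $\Sigma$. Except with
probability $2me^{-cM}$,
\[
\tr(P_S\Sigma^{-1}P_S)\le4M/\sigma^2 .
\]
If this fails, draw $q$ uniformly and independently, and put
$\xi^\circ:=P_{E'}\xi$. Otherwise condition on $S$. It has a subspace $S'$ of
dimension $M/2$ with $\|P_{S'}\Sigma^{-1}P_{S'}\|\le8/\sigma^2$, which we choose
by a fixed measurable rule. Equivalently, $\Sigma\succeq(\sigma^2/8)P_{S'}$. We
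may therefore write $\xi=\xi_1+z$ with independent Gaussian vectors $\xi_1$ and
$z\sim\N(0,(\sigma^2/8)P_{S'})$.

Independently draw $y\sim\N(0,\sigma^2/8)$ and a uniform unit vector $q^0\in S$.
Put $r:=\|P_{S'}q^0\|$ and $q^1:=q^0-P_{S'}q^0$. If $|y+\Delta/r|<\|z\|$, choose
$\omega$ uniformly among the unit vectors of $S'$ with
\[
\ip\omega z=y+\Delta/r .
\]
Otherwise choose $\omega$ uniformly from the unit sphere of $S'$. Define
\[
q:=r\omega+q^1,\qquad\xi^\circ:=P_{E'}\xi_1+ry\,q .
\]
Because $z$ is isotropic in $S'$, the vector $\omega$ is uniform and independent
of $(\xi_1,y,q^0)$. Hence $q$ is uniform in $S$ and independent of $(\xi_1,y)$. If
$\tilde z$ is an independent copy of $z$, then
$P_{E'}\tilde z=\ip q{\tilde z}q$, and given $q$ the coefficient $\ip q{\tilde z}$
has the same law as $ry$. So given $q$, the vector $\xi^\circ$ has the law of
$P_{E'}(\xi_1+\tilde z)$. This proves (a).

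Except with probability $Ce^{-cM}$, we have $r\ge1/2$, $|y|\le\sigma\sqrt M/16$
and $\|z\|\ge\sigma\sqrt M/8$. As $\Delta=\sigma\sqrt M/40$, these imply
$|y+\Delta/r|<\|z\|$. Then $P_{E'}z=(ry+\Delta)q$, which proves (b).\qed

\subsection{Proof of Lemma~\ref{lem:real}}
\paragraph{The state between blocks.}
Let $\cH_b$ consist of $\phi$, all masks, and the geometry, transcript and labels
of the blocks before $b$. Let $\xi_b:=P_E\vartheta$, where $E$ is the live space
just before block $b$. Denote by $\mathcal L_b$ the law of $(\cH_b,\xi_b)$ in
$\sF$.

In $\sF$, the past drifts are known given $\cH_b$. So $\vartheta$ is conditionally
Gaussian with precision $\sigma^{-2}I+V$, where $V\succeq0$ and $\tr V\le N$. The
precision of its marginal on $E$ is at most the compression of $\sigma^{-2}I+V$ to
$E$, by the Schur complement formula. Thus $\xi_b\mid\cH_b\sim\N(h_b,\Sigma_b)$,
where $h_b$ and $\Sigma_b$ are explicit functions of $\cH_b$. By \eqref{eq:p2},
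\[
\tr\Sigma_b^{-1}\le\dim E/\sigma^2+N\le2\dim E/\sigma^2 .
\]

\paragraph{Hiding an index in a uniform list.}
Let $\varrho\le3/k$ be a distribution on $[k]$. Draw a uniform list, and accept
each entry $i$ independently with probability $k\varrho(i)/3$. Let $j$ be the
first accepted entry, or an independent sample from $\varrho$ if there is none.
Then $j\sim\varrho$, the list is uniform, and $j$ is on the list except with
probability $(2/3)^J\le T^{-2}$. Call this joint law $\Gamma_\varrho$. If
$\varrho$ is not flat, let $\Gamma_\varrho$ be the independent coupling.

\paragraph{The mechanism.}
The mechanism draws the masks at the start and keeps $\cH_b$ privately. It acts as
follows in block $b$.
\begin{enumerate}
\item It computes $(h_b,\Sigma_b)$ from $\cH_b$. It samples $(E',q,\xi^\circ)$
from the coupling of Lemma~\ref{lem:plant}, conditionally on $\xi=\xi_b$.
\item It draws a uniform $j^\star\in[k]$ and sets $u_{b,j^\star}:=q$. It draws the
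other $u_{b,i}$ and all $W$ lists as in $\sO$, and writes the resulting menus into
its plan.
\item When the active period ends, it computes $\varrho_b$ from \eqref{eq:post},
with $(\Delta/4,\xi^\circ,\phi)$ in place of $\theta$. It replaces the list that
is now due by a sample from $\Gamma_{\varrho_b}$ conditioned on $j=j^\star$, and
rewrites its plan accordingly.
\item It draws a \emph{fresh} $j_b\sim\varrho_b$, and records this as the label in
$\cH_{b+1}$.
\end{enumerate}
Only steps 2 and 3 revise the plan. Rounds not yet planned are given safe menus.
If the learner ever exceeds $N$ risky pulls, which $\bar\pi$ does not, the
mechanism stops revising. It belongs to $\cQ_{2M}$.

The rewards in block $b$ depend on $\vartheta$ only through $\xi_b$. Hence the
block defines a Markov kernel $\mathsf K_b$, which sends $(\cH_b,\xi_b)$ to
$(\cH_{b+1},\xi_{b+1})$ if the block is successful, and to an absorbing failure
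state otherwise. We show that
\begin{equation}\label{eq:step}
\TV(\mathcal L_b\mathsf K_b,\mathcal L_{b+1})\le\delta
:=\frac{3D+WJ}k+\frac C{T^2}.
\end{equation}

\paragraph{An ideal block has exactly the law of $\sF$.}
Start from $(\cH_b,\xi_b)\sim\mathcal L_b$. The \emph{ideal block} follows steps
1--4, except that its rewards are
\[
Y_t=x_t^\top(\Delta/4,\xi^\circ,\phi)+v_t(j^\star)+\varepsilon_t .
\]
Its output is $(\cH_{b+1},P_E\xi^\circ)$, where $E$ is the final live space.

Let $X$ collect $\cH_b$, $E'$, the vectors $u_{b,i}$, $\xi^\circ$, the transcript
of the active period, and the lists applied before its last window. By
Lemma~\ref{lem:plant}(a), the pair $(X,j^\star)$ has the same law as $(X,j_b)$ has
in $\sF$, where $P_{E'}\vartheta$ plays the role of $\xi^\circ$. In particular
$j^\star\mid X\sim\varrho_b$.

It follows that the list chosen in step 3 is uniform given $X$. The fresh label
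has law $\varrho_b$ and is conditionally independent of that list. So $X$, the
list and the fresh label have the same joint law as in $\sF$. The rest of the
block has no drift and uses independent uniform lists. The output of the ideal
block therefore has law $\mathcal L_{b+1}$.

\paragraph{The real block rarely differs.}
Run the real and ideal blocks with the same randomness. Consider these events in
the ideal block:
\begin{enumerate}[label=(\roman*)]
\item $P_{E'}\xi_b=\xi^\circ+\Delta q$;
\item $j^\star$ is not exposed;
\item $j^\star$ is on the list chosen in step 3;
\item in every active round, $\|P_tq\|^2\ge3/4$ and
$|x_{t,j^\star}^\top(\Delta/4,\xi^\circ,\phi)|\le\Delta/8$.
\end{enumerate}
Event (i) fails with probability at most $CDe^{-cM}\le T^{-2}$. For the others we
use that $(X,j^\star)$ has its law from $\sF$. By Lemmas~\ref{lem:geo}
and~\ref{lem:flat}, (ii) fails with probability at most $3D/k+2T^{-2}$, and (iii)
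with probability at most $2T^{-2}$. In $\sF$ the label is on some list of its
block with probability at most $WJ/k$. So (G1) and \eqref{eq:quiet} show that (iv)
fails with probability at most $WJ/k+2T^{-2}$.

Suppose that all four events hold. By (i), the true mean of risky action $i$ is
\[
x_{t,i}^\top(\Delta/4,\xi^\circ,\phi)+\Delta\ip{P_tu_{b,i}}q .
\]
During the active period, the last term for the played action equals
$v_t(j^\star)$, by (ii). Afterwards it vanishes, since (iii) gives $P_tq=0$. By
induction on $t$, the two blocks have the same transcript, lists and recorded
label. By (i) and (iii), they also end with $P_E\xi_b=P_E\xi^\circ$. By (iv),
action $j^\star$ has mean at least $3\Delta/4-\Delta/8$ in every active round, so
the real block is successful. This proves \eqref{eq:step}.

\paragraph{All blocks.}
The experiment $\sA$ starts from $\mathcal L_1$, and Markov kernels do not
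increase total variation. Hence
\[
\TV(\mathcal L_1\mathsf K_1\cdots\mathsf K_M,\mathcal L_{M+1})\le M\delta
\le\frac{3M+1}\psi+\frac{CM}{T^2}\le C\epsilon,
\]
where we used $k\ge\psi D$ and $MWJ\le D$. The final state contains the transcript
of all blocks. The remaining rounds offer only the safe action, and follow the
same rule in both experiments.\qed

\section{Proof of the Upper Bounds}\label{app:upper}
\subsection{Key Technical Lemmas}
The first lemma is the guarantee of \cite{auer2002,chu2011}, in the form we need
for Gaussian noise. The second controls the comparison statistics. Both are proved
in Appendix~\ref{app:upperlemmas}.

\begin{lemma}[SupLinUCB]\label{lem:sup}
Fix $\theta\in B_2^d$ and a sequence of at most $T$ menus. With probability at
least $1-T^{-3}$, for every $m$, SupLinUCB has regret at most
$C\ell^{3/2}\sqrt{dm}$ in its first $m$ rounds.
\end{lemma}

\begin{lemma}[Interleaved sampling]\label{lem:conc}
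Consider at most $m$ consecutive rounds with a fixed start. After its menu is
shown, each round is independently given type 1 with probability $p$, type 0 with
probability $p'\ge p$, and otherwise neither. Let
$w_t:=\1_{\{\text{type }1\}}/p-\1_{\{\text{type }0\}}/p'$. With probability at
least $1-T^{-3}$, all partial sums of $w_t(\mu_t^\star+\varepsilon_t)$ have
absolute value at most $C\ell(\sqrt{m/p}+1/p)$.
\end{lemma}
We also use that a binomial variable $X$ satisfies $\EE e^X\le e^{2\EE X}$, and
hence
\begin{equation}\label{eq:bin}
\PP(X>2\EE X+3\log T)\le T^{-3}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:local}}
Truncate each interval at the actual end of its epoch. Call it \emph{clean} if no
revision occurs between two of its rounds. For a set $I$ of rounds, let
$U_s(I):=p_s^{-1}\sum_{t\in I}\1_{\{s_t=s\}}r_t$.

\paragraph{A good event.}
We claim that, except with probability $C\ell T^{-2}$:
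\begin{enumerate}[label=(\roman*)]
\item every clean level-$s$ interval $I$ has $U_s(I)\le H$;
\item for $s\ge1$, at the end of each prefix $I'$ of a level-$s$ interval,
$|G_s-U_0(I')+U_s(I')|\le H$.
\end{enumerate}
There are at most $(S+1)T$ choices of a level and a starting round. Fix one. For
(i), condition on the past and on the plan in force when the interval starts.
Consider the hypothetical run in which this plan is never revised and the interval
is not interrupted. Given the sampled levels, the new copy faces a fixed sequence
of menus. By \eqref{eq:bin} and $n4^{-s}\ge1$, it receives at most
$C\ell n4^{-s}$ of them. Lemma~\ref{lem:sup} and $p_s\ge2^{-s-1}$ then give
$U_s\le C\ell^2\sqrt{dn}\le H$, except with probability $2T^{-3}$. On a clean
interval, the actual run is a prefix of the hypothetical one.

For (ii), write $Y_t=(\mu_t^\star+\varepsilon_t)-r_t$. Lemma~\ref{lem:conc} with
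$m=n2^{-s}$ and $p=p_s$ bounds the error by $C\ell\sqrt n\le H$. A union bound
proves the claim. The failure event adds at most $C\ell$ to the expected regret,
so we now assume (i) and (ii).

\paragraph{The number of epochs.}
In an epoch without revisions, all intervals are clean. Then (i) and (ii) give
$|G_s|\le2H$ throughout, and the test does not fire. Hence there are at most
$T/n+B+1\le\alpha^2+B+1$ epochs.

\paragraph{The regret of one epoch.}
Let $I$ have level $s\ge1$. Before its last round we have $|G_s|\le3H$. One round
changes $U_0-U_s$ by at most $2/p_s\le4\sqrt n\le H$. So (ii) gives
\begin{equation}\label{eq:close}
|U_0(I)-U_s(I)|\le5H .
\end{equation}
Let $I_0$ be an epoch containing $b$ revisions. On each level, at most $b$
intervals are not clean. Thus $I_0$ is partitioned into at most $1+2bS$ maximal
clean intervals and at most $b$ level-$S$ intervals that are not clean. The former
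have $U_0\le6H$, by (i) and \eqref{eq:close}. The latter have at most $\sqrt n$
rounds, so $U_0\le H$. Hence $U_0(I_0)\le C\ell(1+b)H$. Using \eqref{eq:close}
again,
\[
\sum_{t\in I_0}r_t=\sum_{s=0}^Sp_sU_s(I_0)
\le U_0(I_0)+5H\sum_{s=1}^Sp_s2^s\le C\ell(1+b)H .
\]
Summing over epochs gives regret at most $C\ell(\alpha^2+B)H$. Since
$n\le4T/\alpha^2$, this is the stated bound. Each round uses one SupLinUCB step
and at most $S+1$ initializations and counter updates, so the running time is
polynomial.\qed

\subsection{Proof of Theorem~\ref{thm:global}}
Let $X$ and $X'$ be the regrets incurred inside the loop by Audit-Local and by
$\mathrm{Rep}_m$. To bound their means, we may disable the exit test, since this
only adds nonnegative terms. Draw all assignment coins in advance, and regard them
and the other policy as part of the environment. Then Audit-Local faces a
mechanism in $\cQ_B$, padded with zero menus to length $T$, and $\mathrm{Rep}_m$
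faces an adaptive mechanism. Since $pT\ge1/2$, we have $m\le C\ell pT$.
Theorem~\ref{thm:local}, \eqref{eq:jin} and \eqref{eq:bin} give
\begin{equation}\label{eq:xx}
\EE X\le C\ell^3\sqrt{dT}(\alpha+B/\alpha),\qquad
\EE X'\le C\ell^2\alpha\sqrt{dT}.
\end{equation}
By Lemma~\ref{lem:conc}, except with probability $T^{-3}$, the running values
satisfy
\[
|G-X/(1-p)+X'/p|\le H'
\]
throughout the loop. This has two consequences.

First, $G\le2H'$ before the last round of the loop, so $X\le3H'+X'/p+2$.
Therefore, for every $B$,
\begin{equation}\label{eq:cap}
\EE X\le C\ell^2\sqrt{\kappa dT}/\alpha .
\end{equation}
Second, leaving the loop early requires $X\ge H'/2$. By Markov's inequality, this
happens with probability at most $2\EE X/H'+T^{-3}$. The conditional expected
regret afterwards is at most $H'$, by \eqref{eq:jin} and $\alpha\le\kappa^{1/4}$.

Altogether $\EE R_T\le3\EE X+\EE X'+C\ell^2$. Now use \eqref{eq:xx} and
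\eqref{eq:cap}, taking the smaller bound on $\EE X$.\qed

\subsection{Proof of Corollary~\ref{cor:front}}
Let $\alpha$ be the point of $[1,d^{1/4}]$ nearest to $\cR_0(\pi)/\sqrt{dT}$. By
\eqref{eq:base}, $\alpha\sqrt{dT}\le\cR_B(\pi)/c_0$, which handles the first term
in Theorem~\ref{thm:global}. If $\alpha=d^{1/4}$ or $B=0$, the second term is at
most the first. Otherwise $\cR_0(\pi)\le\alpha\sqrt{dT}$, and
Theorem~\ref{thm:product} gives
$\sqrt{dT}\min\{B,\sqrt d\}/\alpha\le C\ell^5\cR_B(\pi)$.\qed

\section{Proofs of the Upper Bound Lemmas}\label{app:upperlemmas}
\subsection{Proof of Lemma~\ref{lem:sup}}\label{app:sup}
The algorithm and argument are those of \cite{auer2002,chu2011}. There are
$\bar g:=\lceil\log_2T\rceil$ layers. Layer $g$ has its own data, with Gram matrix
$V_g=I+\sum xx^\top$, ridge estimate $\hat\theta_g$, and width
\[
w_g(x):=\omega\|x\|_{V_g^{-1}},\qquad\omega:=1+\sqrt{2\log(2K\bar gT^4)} .
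\]
In each round, start with the whole menu and go through $g=1,\dots,\bar g$. If a
remaining action has $w_g>2^{-g}$, play the first such action, store the
observation in layer $g$ only, and end the round. Otherwise discard the actions
whose estimated mean is more than $2^{1-g}$ below the best remaining estimate. If
all layers are passed, play the first remaining action and store nothing.

Give each pair of a round and a layer its own noise variable. The rounds and
actions stored in layer $g$ are determined by the fixed menus and the noise of
lower layers. Given that noise, $x^\top(\hat\theta_g-\theta)$ is Gaussian, with
absolute mean and standard deviation at most $\|x\|_{V_g^{-1}}$. So with
probability at least $1-T^{-3}$, we have $|x^\top(\hat\theta_g-\theta)|\le w_g(x)$
for all rounds, layers and displayed actions.

On this event no optimal action is discarded, and an action that survives layer
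$g$ has gap at most $2^{2-g}$. A round stored in layer $g$ thus costs at most
$2^{3-g}\le8w_g(x_t)$, and an unstored round costs at most $4/T$. In each layer,
the elliptical potential inequality \cite[Lemma~11]{abbasi2011} gives
$\sum_t\|x_t\|_{V_g^{-1}}^2\le2d\log(1+T/d)$. By Cauchy--Schwarz, the regret of
the first $m$ rounds is at most $8\omega\sqrt{2m\bar gd\log(1+T/d)}+4$.\qed

\subsection{Proof of Lemma~\ref{lem:conc}}
Condition on the past and the current menu, and put
$y_t:=\mu_t^\star+\varepsilon_t$. The weight $w_t$ is independent of $y_t$. It has
mean zero, $|w_t|\le1/p$, and $\EE w_t^2\le2/p$. For $|\lambda|\le p$, the
inequality $e^x\le1+x+x^2e^{|x|}$ gives
\[
\EE e^{\lambda w_ty_t}\le1+\frac{2\lambda^2}p\EE\bigl[y_t^2e^{|y_t|}\bigr]
\le e^{C\lambda^2/p}.
\]
Take $\lambda=\pm\min\{p,\sqrt{p/m}\}$ and apply the maximal inequality for
nonnegative supermartingales. Except with probability $T^{-3}$, every partial sum
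has absolute value at most $(C+\log(2T^3))/|\lambda|$.\qed

\end{document}
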